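# On matrix-adapted polyhedral gauges: from polynomial-time decoders to sparse recovery with $2k$ measurements

Claude

*Autonomous unpublished manuscript*

This paper determines when a recovery problem can be solved exactly by minimizing a polyhedral gauge with a linear description of polynomial size. The measurement matrix is integer, and the signals form a finite union of rational polyhedral cones whose generators have polynomial size. Such a gauge can be built in polynomial time if and only if some polynomial-time algorithm recovers the signals whose measurements are integer. The gauge then recovers all the real signals. An $\ell_1$ stability bound of the algorithm can be transferred as well, up to a factor 10. As a consequence, there is a polyhedral norm on $\mathbb R^n$, with a description of size polynomial in $n$, that recovers every $k$-sparse vector from its first $2k$ moments, for all $k\le n/2$ at once. This number is optimal. The gauges depend on the matrix, and their descriptions use auxiliary variables and coefficients with polynomially many digits.

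**Keywords:** basis pursuit - extended formulation - gauge recovery - linear optimization - sharp minimum - simultaneous Diophantine approximation - solution uniqueness.

**AMS MSC 2020:** 52B55, 68Q25, 90C05, 90C31, 94A12.

**Table of contents**

1. Introduction
2. Arithmetic tools
3. Computing by linear optimization
4. Polyhedral gauge recovery
5. Conclusion

## 1 Introduction

In [14; 2017], J.Ch. Gilbert characterized the uniqueness of the solution to

$$
(P_f)\quad\begin{cases}\inf\ f(x)\\ Ax=b,\end{cases}
$$

where $A$ is an $m\times n$ matrix and $f$ is a polyhedral gauge. He also showed how to solve the problem and test uniqueness by linear optimization. The main example is the $\ell_1$ norm, which serves as a convex surrogate of

$$
(P_0)\quad\begin{cases}\inf\ \|x\|_0\\ Ax=b,\end{cases}
$$

where $\|x\|_0$ counts the nonzero components of $x$. Those results tell whether a given gauge recovers a given vector. We ask what can be recovered when the gauge may be chosen, subject to $(P_f)$ remaining a linear optimization problem of polynomial size.

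The $\ell_1$ norm is known to lose something. It recovers all the $k$-sparse vectors from $O(k\log(n/k))$ well chosen measurements [3; 2005], and this order is necessary for every matrix when $2\le k\ll n$ ([18; 2006], [11; 2010]). Prony's algebraic method needs only $2k$ measurements. Linear optimization reaches essentially this number for nonnegative vectors [9; 2005], by an argument that depends on the signs being known. For other signal models, tractable convex relaxations often require more measurements than the best gauge does ([5; 2012], [4; 2013]). One may therefore wonder whether convexity has a cost of its own, beyond the cost of tractability.

We show that it has none for polyhedral models, provided the gauge may depend on the matrix. Let $A$ be integer and let the signals form a finite union $\mathcal M$ of cones generated by integer vectors of polynomial size. The number of cones may be exponential.

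- If a polynomial-time algorithm recovers $x\in\mathcal M$ whenever $Ax$ is integer, one can write down in polynomial time a polyhedral gauge for which every real $x\in\mathcal M$ is the unique solution to $(P_f)$ with $b=Ax$. The converse also holds (theorem 4.1 and corollary 4.2).
- If the algorithm is $\ell_1$ instance optimal in the sense of [6; 2009], the gauge can be chosen to share this property, with a constant 10 times larger (theorem 4.4).
- A single polyhedral norm of polynomial size recovers all the $k$-sparse vectors from the first $2k$ rows of a Vandermonde matrix, for every $k\le n/2$ (theorem 4.5).

Size refers here to a description by linear inequalities with auxiliary variables. The unit ball may have exponentially many vertices, so we do not provide the short list of generators used in [14; § 4.3].

Several contributions are related to these results. Linear optimization can simulate a Boolean circuit on *binary* inputs ([8; 1979], [2; 2019]). Hempel, Goulart, and Lygeros [15; 2013] obtain any continuous piecewise affine map from a parametric linear problem, but its size grows with the number of pieces, which is at least $\binom nk$ for a sparse decoder with few measurements. Hertrich and Loho [16; 2024] pass from a neural network to a difference of two linear problems, and lemma 3.1 is a variant of that idea. Frank and Tardos [13; 1987] replace a vector by short integer vectors satisfying the same small integer inequalities, and algorithm 2.1 is their decomposition with inexact data. Fournier and Koiran [12; 2000] transfer Boolean computations to real inputs on machines that can branch.

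The difficulty here is that a linear problem cannot branch, since a unique solution depends continuously on $b$. It must nevertheless be exact for all real $b$, even when the components of the signal have arbitrarily different magnitudes. Any continuous device that reads digits of $b$ fails on some transition region. We show that, among copies of the whole computation that use geometrically spaced thresholds, at most $m^2$ fail at any given $b$. A median of the copies is therefore exact. Medians of shifted copies were used to remove transition regions, for approximation purposes, in [19; 2021].

Section 2 gathers the arithmetic tools. Section 3 extends a Boolean computation to real inputs within a linear problem. Section 4 derives the recovery results and a by-product on Minkowski differences of polytopes.

## 2 Arithmetic tools

### 2.1 Notation

We write $[1:n]:=\{1,\dots,n\}$ and $t^+:=\max(t,0)$. The range space of $A$ is $\mathcal R(A)$ and $e_j$ is the $j$th unit vector. The *height* of an integer vector or matrix is the largest absolute value of its entries. The *size* of a rational object is the length of its binary encoding.

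A *gauge* is a nonnegative, convex, positively homogeneous function vanishing at the origin. A *linear description* of $f:\mathbb R^n\to\mathbb R$ is a rational matrix $M$ such that

$$
f(x)=\min\{t:\ M(x,t,z)\ge0\text{ for some }z\}\qquad\text{for all }x\in\mathbb R^n. \tag{2.1}
$$

Such a function is convex, polyhedral, and positively homogeneous. For rational data, $(P_f)$ is then solvable in polynomial time [22]. Linear descriptions of sums, and of compositions with rational linear maps, are obtained in the obvious way.

An *$H$-cone* is a subset of $\mathbb R^m$ defined by inequalities $h^{\mathsf T}b\ge0$ with $h\in\mathbb Z^m$ of height at most $H$. We use the following fact, for an integer $\eta\ge1$:

$$
\text{linearly independent integer vectors of height}\le\eta\text{ generate an }(m!\,\eta^m)\text{-cone}. \tag{2.2}
$$

To see this, complete the vectors to a basis with unit vectors. Up to sign, the rows of the adjugate of the basis matrix give the required inequalities and equations.

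Finally, a polynomial-time algorithm restricted to inputs of a given length can be converted in polynomial time into a Boolean circuit [1; ch. 6]. A rational output is encoded as $(P-P')/(1+R)$, with nonnegative integers $P$, $P'$, $R$ in binary.

### 2.2 Decomposition of a real vector

We use the following result of Lenstra, Lenstra, and Lovász [17; prop. 1.39]. Given $a\in\mathbb Q^m$ and a rational $\varepsilon\in\,]0,1[$, one can compute in polynomial time $q\in\mathbb Z$ and $v\in\mathbb Z^m$ such that

$$
1\le q\le2^{m(m+1)/4}\varepsilon^{-m}\qquad\text{and}\qquad\|qa-v\|_\infty\le\varepsilon. \tag{2.3}
$$

For positive integers $m$ and $H$, set

$$
T:=2mH,\qquad Q:=2^{m^2}(2T)^m,\qquad p:=\lceil\log_2(8TQ)\rceil,\qquad W:=(TQ)^m. \tag{2.4}
$$

Both $p$ and $\log W$ are polynomially bounded in $m$ and $\log H$.

**Algorithm 2.1 (decomposition)** Given $b\in\mathbb R^m$, set $w_1:=b$, $u_0:=0$, and $\pi_0:=1$. Throughout, $\sigma_i:=\|w_i\|_\infty$. For $i=1,2,\dots$, as long as $w_i\ne0$:

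1) Take any rational $a_i$ with $\|a_i-w_i/\sigma_i\|_\infty\le2^{2-p}$.

2) Compute $(q_i,v_i)$ from $a_i$ by (2.3) with $\varepsilon=1/(2T)$, so that $q_i\le Q$.

3) Set
$$
w_{i+1}:=q_iw_i-\sigma_iv_i,\quad u_i:=Tq_iu_{i-1}+v_i,\quad\pi_i:=q_i\pi_{i-1},\quad\kappa_i:=\frac{\sigma_i-T\sigma_{i+1}}{\pi_i}.
$$

The integers $q_i$, $v_i$, $u_i$, $\pi_i$ depend on $b$ only through $a_1,\dots,a_i$.

**Lemma 2.2 (conic decomposition)** *At each iteration,*

$$
\sigma_{i+1}\le\sigma_i/T\qquad\text{and}\qquad\|v_i\|_\infty\le q_i. \tag{2.5}
$$

*The algorithm stops after $r\le m$ iterations, and $b=\sum_{i=1}^r\kappa_iu_i$ with all $\kappa_i\ge0$. Each $u_i$ has height at most $W$ and belongs to every $H$-cone that contains $b$.*

PROOF. [Estimates] We have

$$
\|q_iw_i/\sigma_i-v_i\|_\infty\le Q\,2^{2-p}+1/(2T)\le1/T<1.
$$

Since $v_i$ is integer, this gives (2.5), hence $\kappa_i\ge0$. If a component of $w_i/\sigma_i$ is $0$ or $\pm1$, the same component of $w_{i+1}/\sigma_i$ is an integer of absolute value less than one, so it vanishes. The support of $w_i$ therefore decreases strictly and $r\le m$. An induction gives $\|u_i\|_\infty\le(TQ)^i-1$.

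[Decomposition] Since $u_0=0$ and $\sigma_{r+1}=0$,

$$
\sum_{i=1}^r\kappa_iu_i=\sum_{i=1}^r\frac{\sigma_i(u_i-Tq_iu_{i-1})}{\pi_i}=\sum_{i=1}^r\frac{\sigma_iv_i}{\pi_i}=\sum_{i=1}^r\Big(\frac{w_i}{\pi_{i-1}}-\frac{w_{i+1}}{\pi_i}\Big)=b.
$$

[Cones] Let $h\in\mathbb Z^m$ have height at most $H$ and satisfy $h^{\mathsf T}b\ge0$. We show that $h^{\mathsf T}u_i\ge0$ for all $i$. This is clear if all the $h^{\mathsf T}v_i$ vanish. Otherwise, let $j$ be the first index with $h^{\mathsf T}v_j\ne0$. Then $h^{\mathsf T}u_i=0$ for $i<j$, and $h^{\mathsf T}w_j=\pi_{j-1}h^{\mathsf T}b\ge0$. By (2.5),

$$
\sigma_j\,h^{\mathsf T}v_j=q_j\,h^{\mathsf T}w_j-h^{\mathsf T}w_{j+1}\ge-mH\sigma_j/T=-\sigma_j/2.
$$

Hence the nonzero integer $h^{\mathsf T}v_j=h^{\mathsf T}u_j$ is at least 1. Finally, $h^{\mathsf T}u_{i-1}\ge1$ implies $h^{\mathsf T}u_i\ge Tq_i-mHq_i\ge1$. $\square$

### 2.3 Scales of the integer linear forms

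There are exponentially many integer linear forms of a given height. At a fixed point, however, their values occupy only $m$ ranges of magnitude. The next lemma turns this into a statement on thresholds that do not depend on the point.

**Lemma 2.3 (few bad thresholds)** *Let $G\ge1$ be an integer, $\Gamma:=m\,m!\,G^m$, and $\theta_c:=(2\Gamma^2)^{-c}$. For every $b\in\mathbb R^m$, there are at most $m^2$ integers $c\ge1$ for which some $h,h'\in\mathbb Z^m$ of height at most $G$ satisfy*

$$
\theta_c\,h'^{\mathsf T}b<h^{\mathsf T}b<2\theta_c\,h'^{\mathsf T}b. \tag{2.6}
$$

PROOF. Among the integer vectors of height at most $G$, choose $h_1,\dots,h_m$ successively, with $h_i$ minimizing $|h^{\mathsf T}b|$ outside the span of $h_1,\dots,h_{i-1}$. The numbers $\lambda_i:=|h_i^{\mathsf T}b|$ are nondecreasing.

Let $h\neq0$ be integer of height at most $G$, and let $i$ be the first index such that $h$ is in the span of $h_1,\dots,h_i$. The choice of $h_i$ gives $|h^{\mathsf T}b|\ge\lambda_i$. By Cramer's rule, the coordinates of $h$ in the basis $(h_1,\dots,h_m)$ are at most $m!\,G^m$ in absolute value. Therefore

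$$
\lambda_i\le|h^{\mathsf T}b|\le\Gamma\lambda_i.
$$

In (2.6), both $h^{\mathsf T}b$ and $h'^{\mathsf T}b$ are positive. Their ratio thus lies in one of at most $m^2$ intervals $[\Gamma^{-1}\lambda_i/\lambda_j,\ \Gamma\lambda_i/\lambda_j]$ with $\lambda_i,\lambda_j>0$. Each of them meets at most one of the intervals $]\theta_c,2\theta_c[$, because points in two different intervals of the latter kind differ by a factor larger than $\Gamma^2$. $\square$

## 3 Computing by linear optimization

### 3.1 Convex circuits

We use two kinds of *gates*. The first is the maximum of two numbers. The second will perform divisions. For $y\in\mathbb R$ and $\gamma=(\gamma_0,\dots,\gamma_{\nu-1})\in\mathbb R^\nu$, let $\operatorname{quo}(y,\gamma)$ be the unique solution $t$ to

$$
t+\sum_{i=0}^{\nu-1}2^i(t-\gamma_i)^+=y. \tag{3.1}
$$

The gate is the function $-\operatorname{quo}$. The left hand side of (3.1) is increasing in $t$, so $z\ge-\operatorname{quo}(y,\gamma)$ holds if and only if there are numbers $\zeta_i$ with

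$$
\zeta_i\ge0,\qquad\zeta_i\ge-z-\gamma_i,\qquad-z+\sum_i2^i\zeta_i\le y.
$$

Both gates thus have linear descriptions. Both are 1-Lipschitz for the $\ell_\infty$ norm. For the second one, increasing $t$ by $\varepsilon$ raises the left hand side of (3.1) by at least $\varepsilon$, even if each $\gamma_i$ moves by at most $\varepsilon$.

A *convex circuit* with input $b\in\mathbb R^m$ is a sequence of assignments

$$
\bar z_l:=\psi_l\big(U_l(b,\bar z_1,\dots,\bar z_{l-1})\big),\qquad l\in[1:s],
$$

followed by an output $D(b):=V(b,\bar z)$. The $\psi_l$ are gates, and the $U_l$ and $V$ are rational linear maps. The map $D$ is positively homogeneous, but its components need not be convex. In particular, a convex circuit can take minima, sort numbers, and compute medians.

**Lemma 3.1 (sharp minimum of a circuit)** *Given a convex circuit computing $D:\mathbb R^m\to\mathbb R^n$, there is a function $g:\mathbb R^m\to\mathbb R$ such that linear descriptions of*

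$$
b\mapsto g(b),\qquad(b,x)\mapsto g(b)+\|x-D(b)\|_1,\qquad b\mapsto g(b)+D(b)_j\quad(j\in[1:n]) \tag{3.2}
$$

*can be computed in time polynomial in the size of the circuit.*

PROOF. Let $\Lambda\ge1$ be an integer that bounds the sum of the absolute values of the entries of each $U_l$ and of $V$. Set $\omega_l:=(4\Lambda+1)^{s+1-l}$ and $g(b):=\omega^{\mathsf T}\bar z$. Relax the assignments into

$$
z_l\ge\psi_l\big(U_l(b,z_1,\dots,z_{l-1})\big),\qquad l\in[1:s]. \tag{3.3}
$$

These are linear inequalities, up to auxiliary variables, and $\bar z$ satisfies them.

Let $z$ satisfy (3.3) and put $d:=z-\bar z$. The Lipschitz property gives $d_l\ge-\Lambda\sum_{i<l}|d_i|$, hence $d_l\ge|d_l|-2\Lambda\sum_{i<l}|d_i|$. Since $\sum_{j>l}\omega_j\le\omega_l/(4\Lambda)$,

$$
\omega^{\mathsf T}z-g(b)\ \ge\ \sum_l|d_l|\Big(\omega_l-2\Lambda\sum_{j>l}\omega_j\Big)\ \ge\ \frac12\sum_l\omega_l|d_l|\ \ge\ \|V(b,z)-D(b)\|_1.
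$$

It follows that $\bar z$ minimizes each of $\omega^{\mathsf T}z$, $\ \omega^{\mathsf T}z+\|x-V(b,z)\|_1$, and $\omega^{\mathsf T}z+V(b,z)_j$ subject to (3.3). The optimal values are the functions in (3.2). $\square$

### 3.2 From integer to real inputs

The next proposition is the core of the paper. It assumes no regularity of the map $\Delta$.

**Proposition 3.2 (extension to real inputs)** *Let $H\ge1$ be an integer and let $W$ be given by (2.4). Suppose that a Boolean circuit of size $S$ computes $\Delta:\mathbb Z^m\to\mathbb Q^n$ on the vectors of height at most $W$. In time polynomial in $m$, $n$, $\log H$, and $S$, one can build convex circuits computing maps $D_c:\mathbb R^m\to\mathbb R^n$, for $c\in[1:4m^2+1]$, with the following property.*

*For every $b\in\mathbb R^m$, all but at most $m^2$ indices $c$ satisfy*

$$
b=\sum_{i=1}^r\kappa_iu_i\qquad\text{and}\qquad D_c(b)=\sum_{i=1}^r\kappa_i\Delta(u_i) \tag{3.4}
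$$

*for some $r\le m$, some $\kappa_i\ge0$, and some $u_i\in\mathbb Z^m$ that belong to every $H$-cone containing $b$.*

PROOF. Each circuit attempts to run algorithm 2.1. Set $G:=2^{p+1}(2Q)^m$ and take $\theta_c$ from lemma 2.3. These thresholds have polynomial size and satisfy $\theta_c\le2^{-p}$.

1) *Computing at a given scale.* A bit $\beta\in\{0,1\}$ is *stored at scale* $\sigma>0$ when the circuit holds the numbers $\beta\sigma$ and $\sigma$. Negation is $\sigma-\beta\sigma$ and disjunction is a maximum. Any Boolean circuit can therefore be run on bits stored at a common scale.

If $|y|\le\sigma$, then

$$
\beta y=\max\big(-\beta\sigma,\ \min(y,\beta\sigma)\big). \tag{3.5}
$$

Taking $y=\sigma'\in[0,\sigma]$ moves a bit to the smaller scale $\sigma'$. Summing (3.5) over binary digits multiplies $y$ by a stored integer.

Now let $y\in[0,\sigma]$, and let $P$ and $R=\sum_{i<\nu}2^iR_i$ be stored integers in $[0,2^\nu[$. Then

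$$
\frac{Py}{1+R}=\operatorname{quo}(Py,\gamma)\qquad\text{with }\gamma_i:=2^\nu(1-R_i)\sigma. \tag{3.6}
$$

Indeed, $t:=Py/(1+R)$ lies in $[0,2^\nu\sigma]$, so the left hand side of (3.1) equals $t+Rt$. Thus $y$ can be multiplied exactly by any stored rational number.

2) *Reading digits.* The $c$th circuit uses the comparator

$$
\operatorname{cmp}(y,\sigma):=\min\big(\sigma,\ (y/\theta_c-\sigma)^+\big).
$$

For $\sigma\ge0$, it returns $0$ if $y\le\theta_c\sigma$ and $\sigma$ if $y\ge2\theta_c\sigma$. We say that it *fails* when

$$
\theta_c\sigma<y<2\theta_c\sigma. \tag{3.7}
$$

Given $\sigma>0$ and $y\in[-\sigma,\sigma]$, set $\rho_0:=(y+\sigma)/2$ and, for $l\in[1:p]$,

$$
y_l:=2\rho_{l-1}-\sigma,\qquad\beta_l\sigma:=\operatorname{cmp}(y_l,\sigma),\qquad\rho_l:=2\rho_{l-1}-\beta_l\sigma.
$$

Suppose that no comparator fails, so that the $\beta_l$ are bits. If $\beta_l=1$, then $\rho_l=y_l>0$. If $\beta_l=0$, then $\rho_l=2\rho_{l-1}\le(1+\theta_c)\sigma$. By induction, $0\le\rho_l\le(1+2^l\theta_c)\sigma$, so $\rho_p\in[0,2\sigma]$. Since $\rho_p=2^p(\rho_0-\sigma\sum_l\beta_l2^{-l})$, the stored number $a:=2\sum_l\beta_l2^{-l}-1$ satisfies

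$$
|a-y/\sigma|\le2^{2-p}. \tag{3.8}
$$

For later use, note that if the first $l-1$ comparators do not fail, then

$$
y_l=2^{l-1}y+\Big(2^{l-1}-1-\sum_{j<l}\beta_j2^{l-j}\Big)\sigma. \tag{3.9}
$$

Both coefficients are integers of absolute value at most $2^p$.

3) *The circuit.* It has $m$ rounds. Round $i$ receives $w_i$ and proceeds as follows.

- It computes $\sigma_i=\|w_i\|_\infty$ and reads the digits of $a_i$ from the components of $w_i$, as in step 2.
- It moves the digits of $a_1,\dots,a_{i-1}$ to the scale $\sigma_i$, by (3.5).
- At that scale, it runs a Boolean circuit that maps $a_1,\dots,a_i$ to $q_i$, $v_i$, and $\Delta(u_i)/\pi_i$.
- It forms $w_{i+1}=q_iw_i-\sigma_iv_i$, by (3.5), and then $\sigma_{i+1}$.
- It multiplies $\sigma_i-T\sigma_{i+1}$ by $\Delta(u_i)/\pi_i$, by (3.6).

The output $D_c(b)$ is the sum of these last products over all rounds. The circuit can be built in polynomial time.

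Suppose that no comparator fails on the input $b$. By (3.8), each $a_i$ is admissible in algorithm 2.1. By (2.5), the scales decrease and $\sigma_i-T\sigma_{i+1}\in[0,\sigma_i]$, so every use of (3.5) and (3.6) is legitimate. Round $i$ thus contributes $\kappa_i\Delta(u_i)$ as long as $w_i\ne0$. Once $w_i=0$, the moved digits vanish, and so do all the quantities computed from then on. Lemma 2.2 yields (3.4).

4) *Few circuits fail.* Suppose that some comparator of the $c$th circuit fails on $b$. Consider the first one, in round $i$ say. The earlier rounds were correct iterations of algorithm 2.1.

Each $\sigma_j$ is plus or minus a component of $w_j$, and $\|v_j\|_\infty\le q_j\le Q$ for $j<i$. By induction, $\sigma_i$ and the components of $w_i$ are values at $b$ of integer linear forms of height at most $(2Q)^{i-1}$. By (3.9), both arguments of the failing comparator are values at $b$ of integer linear forms of height at most $G$.

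These forms depend on $b$ and $c$, but the bound $G$ does not. Hence (3.7) is an instance of (2.6), and lemma 2.3 leaves at most $m^2$ possible indices $c$. $\square$

We call an index $c$ *good* for $b$ when (3.4) holds. The *median extension* of $\Delta$ is the componentwise median of $D_1,\dots,D_{4m^2+1}$. It is also computed by a convex circuit of polynomial size.

## 4 Polyhedral gauge recovery

### 4.1 Models and decoders

A *model of height at most $2^L$* is a nonempty finite union $\mathcal M\subset\mathbb R^n$ of convex cones, each generated by integer vectors of height at most $2^L$. The set $\mathcal M_k:=\{x:\|x\|_0\le k\}$ is a model of height 1. So are the vectors with supports in any prescribed family, with or without sign constraints, and the vectors with at most $k$ jumps. We denote by $\operatorname{dist}(x)$ the $\ell_1$ distance from $x$ to $\mathcal M$.

Let $A\in\mathbb Z^{m\times n}$. A map $\Delta:\mathbb Z^m\to\mathbb Q^n$ is an *exact decoder* if

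$$
\Delta(Ax)=x\qquad\text{for all }x\in\mathcal M\text{ with }Ax\in\mathbb Z^m.
$$

It is a *$C$-stable decoder* if

$$
\|\Delta(Ax)-x\|_1\le C\operatorname{dist}(x)\qquad\text{for all }x\in\mathbb R^n\text{ with }Ax\in\mathbb Z^m.
$$

When $A$ and $\mathcal M$ have height at most $2^L$, with $L$ a nonnegative integer, we take

$$
H:=m!\,(n4^L)^m \tag{4.1}
$$

and define $W$ by (2.4). Then $\log W$ is polynomially bounded in $m$, $n$, and $L$.

With a convex circuit computing $D:\mathbb R^m\to\mathbb R^n$, and the function $g$ of lemma 3.1, we associate

$$
f(x):=\|Ax\|_1+g(Ax)+g(-Ax)+\|x-D(Ax)\|_1. \tag{4.2}
$$

By lemma 3.1, $f$ has a linear description of polynomial size. Since $g$ is sublinear, $g(b)+g(-b)\ge0$. Since $D(0)=0$, we have $f(x)>0$ for $x\ne0$. Thus $f$ is a finite polyhedral gauge, and it is a norm when $D$ is odd. The first three terms of (4.2) are constant on the feasible set, so that

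$$
\operatorname{Sol}(P_f)=\arg\min\{\|x-D(b)\|_1:\ Ax=b\}. \tag{4.3}
$$

### 4.2 Existence and uniqueness

**Theorem 4.1 (exact recovery)** *Let $A\in\mathbb Z^{m\times n}$ and the model $\mathcal M$ have height at most $2^L$. Suppose that a Boolean circuit of size $S$ computes an exact decoder on the vectors of height at most $W$.*

*From $A$, $L$, and this circuit, one can compute, in time polynomial in $m$, $n$, $L$, and $S$, a linear description of a gauge $f$ such that*

1) *$(P_f)$ has a unique solution for every $b\in\mathcal R(A)$,*

2) *this solution is $\bar x$ whenever $b=A\bar x$ with $\bar x\in\mathcal M$.*

*If $\mathcal M=-\mathcal M$, then $f$ can be taken to be a norm.*

PROOF. First, $A$ is injective on each cone $\mathcal C$ of the model. Indeed, the rational polyhedral cone $\{(x,x')\in\mathcal C^2:Ax=Ax'\}$ is generated by integer pairs, and each such pair satisfies $x=\Delta(Ax)=x'$.

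Let $D$ be the median extension of the decoder $\Delta$. We claim that

$$
D(A\bar x)=\bar x\qquad\text{for all }\bar x\in\mathcal M. \tag{4.4}
$$

Let $\mathcal C$ be a cone of the model containing $\bar x$, and let $b:=A\bar x$. By Carathéodory's theorem, $b$ lies in a cone $K\subset A\mathcal C$ generated by linearly independent images of generators of $\mathcal C$. These images have height at most $n4^L$, so $K$ is an $H$-cone [(2.2) and (4.1)].

Let $c$ be good for $b$. Each $u_i$ in (3.4) lies in $K$, so $\Delta(u_i)\in\mathcal C$ and $A\Delta(u_i)=u_i$. Therefore $D_c(b)\in\mathcal C$ and $AD_c(b)=b$, which forces $D_c(b)=\bar x$. A majority of the indices are good, and (4.4) follows.

If $\mathcal M=-\mathcal M$, replace $D(b)$ by $\frac12(D(b)-D(-b))$. This map is odd and still satisfies (4.4).

Next, compute a rational matrix $B$ such that $ABb=b$ on $\mathcal R(A)$, and replace $D(b)$ by $D(b)+B(b-AD(b))$. This preserves (4.4) and oddness, and it ensures $AD(b)=b$ on $\mathcal R(A)$.

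Define $f$ by (4.2). Then (4.3) gives $\operatorname{Sol}(P_f)=\{D(b)\}$ for all $b\in\mathcal R(A)$. $\square$

**Corollary 4.2 (characterization)** *Consider a family of pairs $(A_\iota,\mathcal M_\iota)$ indexed by binary words $\iota$. Suppose that the integer matrix $A_\iota$ is computable from $\iota$ in polynomial time, and that $\mathcal M_\iota$ is a model whose height has polynomially many digits in the length of $\iota$. The following are equivalent.*

(i) *A polynomial-time algorithm maps $(\iota,A_\iota x)$ to $x$ whenever $x\in\mathcal M_\iota$ and $A_\iota x$ is integer.*

(ii) *A polynomial-time algorithm maps $\iota$ to a linear description of a gauge $f$ for which every $x\in\mathcal M_\iota$ is the unique solution to $(P_f)$ with $A=A_\iota$ and $b=A_\iota x$.*

PROOF. [(i) ⇒ (ii)] Convert the algorithm into a Boolean circuit for the inputs of height at most $W$. Let the circuit return zero when the algorithm gives no valid output within its time bound. Then apply theorem 4.1.

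[(ii) ⇒ (i)] Solve the linear problem $(P_f)$. $\square$

**Remarks 4.3** 1) For the gauge of theorem 4.1 and the solution $\bar x$, we have $f(x)-f(\bar x)=\|x-\bar x\|_1$ on the feasible set. This makes explicit the sharp minimum by which uniqueness is characterized in [14; lemma 2.2].

2) If $A$ is injective on $\mathcal M_k$, exact decoding is an NP search problem. Suppose that one could prove, for some such integer matrices, that every gauge recovering $\mathcal M_k$ has a description of size superpolynomial in the size of $A$. By theorem 4.1, this would imply $\mathrm P\ne\mathrm{NP}$.

### 4.3 Stability

The coefficients $\kappa_i$ in (3.4) are nonnegative. This allows error bounds to pass from the integer vectors $u_i$ to the real vector $b$ with no additive term.

**Theorem 4.4 (stable recovery)** *In the setting of theorem 4.1, suppose that the decoder is $C$-stable. One can compute, in time polynomial in $m$, $n$, $L$, and $S$, a linear description of a gauge $f$ with the following property. For every $x\in\mathbb R^n$, problem $(P_f)$ with $b=Ax$ has a solution, and each solution $\hat x$ satisfies*

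$$
\|\hat x-x\|_1\le10\,C\operatorname{dist}(x). \tag{4.5}
$$

*If $\mathcal M=-\mathcal M$, then $f$ can be taken to be a norm.*

PROOF. 1) We first observe that

$$
Ax=Ax'\quad\Longrightarrow\quad\|x-x'\|_1\le C\big(\operatorname{dist}(x)+\operatorname{dist}(x')\big). \tag{4.6}
$$

For integer pairs, this follows by comparing both vectors with $\Delta(Ax)$. It extends to rational pairs by homogeneity, and to real pairs by density in the rational subspace $\{(x,x'):Ax=Ax'\}$.

2) Fix $x$, and set $b:=Ax$ and $\delta:=\operatorname{dist}(x)$. Let $\mathcal C$ be a cone of the model on which this distance is attained. Form a list of vectors $d_t$ consisting of the generators of $\mathcal C$, with cost 0, and of the vectors $\pm e_j$, with cost 1. Then $x$ is a nonnegative combination of the $d_t$ with total cost $\delta$.

Minimize the total cost of $\alpha\ge0$ subject to $\sum_t\alpha_tAd_t=b$. A basic optimal solution has a support $J$ for which the $Ad_t$, $t\in J$, are linearly independent. These vectors generate an $H$-cone $K$ containing $b$.

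For $u\in K$, write uniquely $u=\sum_{t\in J}\alpha_t(u)Ad_t$. Set $X(u):=\sum_{t\in J}\alpha_t(u)d_t$, and let $\ell(u)$ be the cost of $\alpha(u)$. The maps $X$ and $\ell$ are linear on $K$, and

$$
AX(u)=u,\qquad\operatorname{dist}(X(u))\le\ell(u),\qquad\ell(b)\le\delta.
$$

Put $x^*:=X(b)$. For every index $c$ that is good for $b$, (3.4) gives

$$
\|D_c(b)-x^*\|_1\le\sum_i\kappa_i\|\Delta(u_i)-X(u_i)\|_1\le C\sum_i\kappa_i\ell(u_i)=C\ell(b)\le C\delta. \tag{4.7}
$$

3) Let $D$ be the median extension, and choose a set $\mathcal G$ of $3m^2+1$ good indices. For each component $j$, at least $2m^2+1$ of the numbers $D_c(b)_j$ are at least as far from $x_j^*$ as their median is. At least $m^2+1$ of them have $c\in\mathcal G$. Hence

$$
(m^2+1)\,|D(b)_j-x^*_j|\le\sum_{c\in\mathcal G}|D_c(b)_j-x^*_j|.
$$

Summing over $j$ and using (4.7), we get $\|D(b)-x^*\|_1\le3C\delta$. By (4.6), $\|x^*-x\|_1\le2C\delta$. Thus

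$$
\|D(Ax)-x\|_1\le5C\operatorname{dist}(x)\qquad\text{for all }x\in\mathbb R^n. \tag{4.8}
$$

If $\mathcal M=-\mathcal M$, the odd part of $D$ also satisfies (4.8), and we use it instead of $D$.

4) Define $f$ by (4.2). By (4.3), a solution $\hat x$ exists. Since $x$ is feasible, $\|\hat x-D(b)\|_1\le\|x-D(b)\|_1$. Now (4.5) follows from (4.8). $\square$

Measurement noise is covered by applying the theorem to the matrix $(A\ \ I)$ and the model $\mathcal M\times\{0\}$, when a stable decoder is available for that pair.

### 4.4 Sparse vectors

The *moments* of $x\in\mathbb R^n$ are $\mu_i(x):=\sum_{j=1}^nj^ix_j$. Let $A_m$ be the Vandermonde matrix defined by $A_mx=(\mu_0(x),\dots,\mu_{m-1}(x))$. Theorem 4.1 provides one norm for each $m$. Because these matrices are nested, the dependence on $m$ can be removed.

**Theorem 4.5 (recovery from $2k$ measurements)** *In time polynomial in $n$, one can compute a linear description of a norm $f$ on $\mathbb R^n$ with the following property. For every $k$ with $1\le k\le n/2$ and every $\bar x\in\mathbb R^n$ with $\|\bar x\|_0\le k$,*

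$$
\arg\min\{f(x):\ A_{2k}x=A_{2k}\bar x\}=\{\bar x\}.
$$

PROOF. 1) We recall Prony's decoder. Let $\|x\|_0\le k$, with integer moments $\mu_0,\dots,\mu_{2k-1}$. The $k$ homogeneous equations

$$
\sum_{i=0}^k\chi_i\,\mu_{l+i}=0,\qquad0\le l<k,
$$

have a nonzero solution, which defines a polynomial $\chi(t)=\sum_i\chi_it^i$. The equations say that the $k$-sparse vector $(\chi(j)x_j)_j$ has $k$ vanishing moments, so this vector is zero. The support of $x$ is therefore among the at most $k$ roots of $\chi$ in $[1:n]$, and $x$ is found by solving a linear system. All this takes polynomial time.

2) Let $m\in[1:n-1]$. By step 1 and the proof of theorem 4.1, a convex circuit of polynomial size computes an odd map that sends $A_mx$ to $x$ whenever $\|x\|_0\le m/2$. Composing it with $\mu_m$ gives an odd function $\varphi_m:\mathbb R^m\to\mathbb R$ that predicts the next moment:

$$
\varphi_m(A_mx)=\mu_m(x)\qquad\text{if }\|x\|_0\le m/2. \tag{4.9}
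$$

Let $g_m$ be associated with the circuit of $\varphi_m$ by lemma 3.1. The function

$$
F_m(b,t):=g_m(b)+g_m(-b)+|t-\varphi_m(b)|
$$

is even and nonnegative, and it has a linear description of polynomial size. In the notation of lemma 3.1, $\bar z_l$ is a $\Lambda^l$-Lipschitz function of $b$ for the $\ell_\infty$ norm. One can thus compute an integer $\Lambda'\ge1$ of polynomial size such that all the functions $F_m(\cdot,t)$ are $\Lambda'$-Lipschitz for the $\ell_1$ norm.

Set $\tau:=1/(2\Lambda'+1)$ and

$$
f(x):=|\mu_0(x)|+\sum_{m=1}^{n-1}\tau^mF_m\big(A_mx,\mu_m(x)\big).
$$

If $f(x)=0$, the moments $\mu_0(x),\dots,\mu_{n-1}(x)$ vanish one after the other, so $x=0$. Hence $f$ is a norm.

3) Let $\|\bar x\|_0\le k$ and $A_{2k}x=A_{2k}\bar x$. Put $\delta_i:=|\mu_i(x-\bar x)|$, which vanishes for $i<2k$. The term $|\mu_0|$ and the terms with $m<2k$ take the same values at $x$ and $\bar x$. For $m\ge2k$, (4.9) applies to $\bar x$, and therefore

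$$
F_m\big(A_mx,\mu_m(x)\big)-F_m\big(A_m\bar x,\mu_m(\bar x)\big)\ \ge\ \delta_m-\Lambda'\sum_{i<m}\delta_i.
$$

Since $\sum_{m>i}\tau^m\le\tau^i/(2\Lambda')$, we obtain

$$
f(x)-f(\bar x)\ \ge\ \frac12\sum_{m=2k}^{n-1}\tau^m\delta_m.
$$

As $A_n$ is nonsingular, the right hand side is positive unless $x=\bar x$. $\square$

**Remarks 4.6** 1) No method can use fewer measurements. If a matrix has fewer than $2k\le n$ rows, any $2k$ of its columns are dependent, so two distinct $k$-sparse vectors have the same image.

2) For large $n$, the norm of theorem 4.5 cannot be invariant under sign changes of the components. Suppose that such an invariant norm $f$ recovers $\mathcal M_2$ from $m$ measurements. On 2-sparse vectors, $f(x)$ equals the quotient norm of $Ax$. The vectors $Ae_j/f(e_j)$ then have quotient norm 1 and mutual distances at least 1. A volume comparison gives $n\le3^m$.

Theorem 4.1 also applies to decoders that have no numerical meaning over the reals.

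**Corollary 4.7 (binary codes)** *Consider a family of parity-check matrices $A\in\{0,1\}^{m\times n}$ for which a polynomial-time algorithm recovers every binary word of weight at most $k$ from its syndrome modulo 2. Then one can compute in polynomial time a linear description of a norm $f$ for which every real $k$-sparse vector $x$ is the unique solution to $(P_f)$ with $b=Ax$.*

PROOF. We obtain an exact decoder by 2-adic lifting, as in [7]. Let $x$ be supported in a set $I$ with $|I|\le k$, and let $b=Ax$ be integer and nonzero.

The columns indexed by $I$ are independent modulo 2, so they have an odd maximal minor. (In particular, $b=0$ would force $x=0$.) Cramer's rule gives $x=y/e$, with $e$ an odd integer and $y$ an integer vector of height at most $k!\,\|b\|_\infty$.

The residue $x^0\in\{0,1\}^n$ of $y$ modulo 2 is supported in $I$ and has syndrome $b$ modulo 2, so it can be computed. The vector $(x-x^0)/2$ is again supported in $I$, and its image $(b-Ax^0)/2$ is integer. The step can therefore be repeated.

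If the $j$th digit is zero in the first $t$ steps, then $2^t$ divides $y_j$. After more than $\log_2(k!\,\|b\|_\infty)$ steps, the whole support of $x$ has thus appeared, and a linear system gives $x$. Now apply theorem 4.1. $\square$

For example, shortened BCH codes [20; ch. 9] provide explicit matrices of this kind with at most $k\lceil\log_2(n+1)\rceil$ rows.

### 4.5 Differences of polytopes

We end with a by-product of section 3. Hertrich and Loho [16] study representations $\mathcal P+\mathcal P_1=\mathcal P_2$ in which the polytopes $\mathcal P_1$ and $\mathcal P_2$ have small extended formulations. They show that such a representation allows one to optimize efficiently over $\mathcal P$. The converse holds as well.

**Corollary 4.8 (Minkowski differences)** *Consider a family of polytopes $\mathcal P\subset\mathbb R^m$ with integer vertices of height at most $2^L$. Suppose that the support function of $\mathcal P$ at an integer vector can be computed in time polynomial in $m$, $L$, and the size of that vector. Then $\mathcal P+\mathcal P_1=\mathcal P_2$ for some polytopes $\mathcal P_1$ and $\mathcal P_2$ that are linear images of polyhedra of size polynomial in $m$ and $L$.*

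PROOF. Take $H:=2^{L+1}$, and let $\Delta$ be the support function restricted to $\mathbb Z^m$. The normal cones at the vertices of $\mathcal P$ are $H$-cones, they cover $\mathbb R^m$, and the support function is linear on each of them. By (3.4), the median extension $D$ is the support function on all of $\mathbb R^m$.

By lemma 3.1, the finite sublinear functions $g$ and $g+D$ have linear descriptions of polynomial size. They are the support functions of polytopes $\mathcal P_1$ and $\mathcal P_2=\mathcal P+\mathcal P_1$. Taking the dual of the linear problem in (2.1) gives the required formulations. $\square$

This applies to the matching polytope [10], which has no extended formulation of polynomial size itself [21].

## 5 Conclusion

For integer measurements and rational polyhedral models of polynomial encoding length, minimizing a polyhedral gauge adapted to the matrix is as powerful as any polynomial-time decoder. This holds for exact recovery and, up to a factor 10, for $\ell_1$ stable recovery. In particular, the logarithmic factor required by the $\ell_1$ norm to recover all $k$-sparse vectors is not a consequence of convexity or of linear optimization.

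The construction is not meant for computation, since the polynomials have high degree and the gauge contains a simulation of the decoder. It does not cover curved models such as low-rank matrices. We also leave open whether $O(k)$ measurements suffice for a gauge whose unit ball has only polynomially many vertices.

## References

[1] S. Arora, B. Barak (2009). *Computational Complexity: A Modern Approach*. Cambridge University Press.

[2] D. Avis, D. Bremner, H.R. Tiwary, O. Watanabe (2019). Polynomial size linear programs for problems in P. *Discrete Applied Mathematics*, 265, 22–39.

[3] E.J. Candès, T. Tao (2005). Decoding by linear programming. *IEEE Transactions on Information Theory*, 51, 4203–4215.

[4] V. Chandrasekaran, M.I. Jordan (2013). Computational and statistical tradeoffs via convex relaxation. *Proceedings of the National Academy of Sciences*, 110, E1181–E1190.

[5] V. Chandrasekaran, B. Recht, P.A. Parrilo, A.S. Willsky (2012). The convex geometry of linear inverse problems. *Foundations of Computational Mathematics*, 12, 805–849.

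[6] A. Cohen, W. Dahmen, R. DeVore (2009). Compressed sensing and best $k$-term approximation. *Journal of the American Mathematical Society*, 22, 211–231.

[7] J.D. Dixon (1982). Exact solution of linear equations using $p$-adic expansions. *Numerische Mathematik*, 40, 137–141.

[8] D. Dobkin, R.J. Lipton, S. Reiss (1979). Linear programming is log-space hard for P. *Information Processing Letters*, 8, 96–97.

[9] D.L. Donoho, J. Tanner (2005). Sparse nonnegative solution of underdetermined linear equations by linear programming. *Proceedings of the National Academy of Sciences*, 102, 9446–9451.

[10] J. Edmonds (1965). Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B, 125–130.

[11] S. Foucart, A. Pajor, H. Rauhut, T. Ullrich (2010). The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *Journal of Complexity*, 26, 629–640.

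[12] H. Fournier, P. Koiran (2000). Lower bounds are not easier over the reals: inside PH. *Proceedings of ICALP 2000*, 832–843.

[13] A. Frank, É. Tardos (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7, 49–65.

[14] J.Ch. Gilbert (2017). On the solution uniqueness characterization in the L1 norm and polyhedral gauge recovery. *Journal of Optimization Theory and Applications*, 172, 70–101. Numbering as in hal-01187012v2.

[15] A.B. Hempel, P.J. Goulart, J. Lygeros (2013). Every continuous piecewise affine function can be obtained by solving a parametric linear program. *Proceedings of the European Control Conference*, 2657–2662.

[16] C. Hertrich, G. Loho (2024). Neural networks and (virtual) extended formulations. arXiv:2411.03006.

[17] A.K. Lenstra, H.W. Lenstra, L. Lovász (1982). Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261, 515–534.

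[18] N. Linial, I. Novik (2006). How neighborly can a centrally symmetric polytope be? *Discrete and Computational Geometry*, 36, 273–281.

[19] J. Lu, Z. Shen, H. Yang, S. Zhang (2021). Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis*, 53, 5465–5506.

[20] F.J. MacWilliams, N.J.A. Sloane (1977). *The Theory of Error-Correcting Codes*. North-Holland.

[21] T. Rothvoss (2017). The matching polytope has exponential extension complexity. *Journal of the ACM*, 64(6), article 41.

[22] A. Schrijver (1986). *Theory of Linear and Integer Programming*. Wiley.
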